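\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Nonconvergence and Inconsistency of the Blurring Mean-Shift Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a Gaussian kernel, the blurring mean-shift moves all points of a sample to one location, and this location has been proposed as a robust estimate of the center. The estimate is consistent for Normal and for compactly supported distributions. We prove that no moment condition makes it consistent, and that failure is typical in the sense of Baire category. For a generic smooth density on the line with all moments finite, the population process does not converge: every point mass is one of its subsequential limits. For a generic smooth \emph{symmetric} density with all moments finite, the estimate is not bounded in probability, and its upper and lower limits are almost surely $+\infty$ and $-\infty$. Such densities exist arbitrarily close to the Normal. The cause is a mechanism by which a very small mass in the tail pulls a much larger mass far from the center.

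\medskip
{\bf keywords} Mean-shift, Blurring, Consistency, Robust estimation, Mean-field limit, Baire category.
\end{abstract}

\section{Introduction}

The mean-shift algorithm of Fukunaga and Hostetler (1975) and Cheng (1995) repeatedly replaces points by local averages. In its blurring version the averages are taken over the points that have already been moved. Starting from a sample $x_i^{(0)}=x_i$, $1\le i\le n$, the rule is
\begin{equation}\label{eq:bms}
x_i^{(t+1)}=\frac{\sum_{j} f(x_i^{(t)}-x_j^{(t)})\,x_j^{(t)}}{\sum_{j} f(x_i^{(t)}-x_j^{(t)})},
\qquad f(r)=e^{-r^2/2\tau^2}.
\end{equation}
The bandwidth $\tau$ is fixed, and by scaling we take $\tau=1$. As $t\to\infty$, all points converge to one location $\hat\theta_n$ (Cheng, 1995).

Chen (2015) asked whether $\hat\theta_n$ tends to the true center as $n\to\infty$. That paper treats Normal data and reports simulations in which $\hat\theta_n$ resists outliers and varies less than its nonblurring counterpart. Chen, Fujisawa, Huang and Hwang (2016) considered general symmetric densities and recommended $\hat\theta_n$ as a robust location estimator. Their limit theorems concern a fixed number of iterations. For the limit $\hat\theta_n$ itself, we know of no consistency result for a general class of unbounded distributions. The sample mean needs only one moment, so one would expect a few moments to be enough for a robust estimator.

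We show that no number of moments is enough. Section 2 reviews earlier work and defines the class of densities. In Section 3 we prove that, for a generic smooth density with all moments finite, the population process concentrates again and again, each time near a different point. There is then no population value for $\hat\theta_n$ to estimate. For a symmetric density the center is an obvious target. In Section 4 we prove that, generically, $\hat\theta_n$ does not even stay within a bounded distance of it. Section 5 discusses the scope of the results.

\section{Related Work and Conditions}

\subsection{The order of the two limits}

For fixed $t$, the empirical distribution of the updated points converges as $n\to\infty$ (Chen, 2015; Chen et al., 2016). Consistency concerns the opposite order of the limits. The proof of Theorem 2 in Chen (2015) passes from one order to the other by asserting that, once nearly all points lie in a small ball, they remain there. Our Theorem \ref{thm:pop} shows that this principle is false in general.

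The conclusion for Normal data is nevertheless correct. Ganguly and Sengupta (2026, Theorems 1.3 and 1.6) prove that the sample process approximates the population process uniformly in time for compactly supported and for Normal distributions. For all distributions with a first moment, they prove this on bounded time intervals (their Theorem 1.1). These are the closest results to ours. We show that the restriction on time cannot be removed under any moment condition.

The dynamics of a fixed sample are studied by Cheng (1995) and Yamasaki and Tanaka (2024). Lemma \ref{lem:quiet} uses the ascent property proved in the latter paper. Counting steps by the growth of an energy is familiar from the Hegselmann--Krause model; see Martinsson (2016). Finely tuned solutions have also been constructed for a different coarsening model, by Helmers, Niethammer and Vel\'azquez (2016) and Eichenberg (2018).

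\subsection{The updating map}

For a positive finite measure $\mu$ on $\mathbb R$, put
\[
\rho(x)=\int f(x-y)\,\mu(dy),\quad
p_x(dy)=\frac{f(x-y)\,\mu(dy)}{\rho(x)},\quad
M_\mu(x)=\int y\,p_x(dy).
\]
We call $p_x(S)$ the \emph{weight of $S$ at $x$}. The process started from $\mu^{(0)}=\mu$ is defined by letting $\mu^{(t+1)}$ be the image of $\mu^{(t)}$ under $M_{\mu^{(t)}}$. For an empirical measure this is (\ref{eq:bms}). Write $\varphi(r)=rf(r)$. We use four elementary facts. In the first three, the support lies in an interval of length $D$.

\begin{description}
\item[(F1)] $M'(x)$ is the variance of $p_x$, and $M''(x)$ is its third central moment. Hence the process preserves order, $0\le M'\le D^2/4$, and $|M''|\le DM'$.
\item[(F2)] The convex hulls of the supports are nested. A diameter $d$ is multiplied by at most $1-f(d)$ in one step, because $p_x\ge f(d)\mu/\mu(\mathbb R)$ for $x$ in the hull. So the process converges to a point $\theta(\mu)$.
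\item[(F3)] Deleting a part of $\mu$ that has weight $p$ at $x$ changes $M(x)$ by at most $pD$.
\item[(F4)] On probability measures, $\mu\mapsto\mu^{(t)}$ is weakly continuous. Indeed $f$ and $\varphi$ are bounded and Lipschitz, so weak convergence of measures gives locally uniform convergence of the maps $M$.
\end{description}

By (F2) and (F4), $\theta$ is weakly continuous on the distributions supported in a fixed bounded interval. Thus $\hat\theta_n$ is a continuous function of the sample. For i.i.d. samples from a compactly supported $\mu$, we also get $\hat\theta_n\to\theta(\mu)$ almost surely.

\subsection{The sampling density}

\begin{definition}
Let $\mathcal D$ be the set of $C^\infty$ probability densities on $\mathbb R$ with all moments finite, with the topology of the norms
\[
\|h\|_q=\int(1+|x|)^q|h(x)|\,dx+\max_{j\le q}\sup_{|x|\le q}|h^{(j)}(x)|,\qquad q=1,2,\ldots.
\]
Let $\mathcal D_s$ be the subset of even densities. A property is \emph{generic} in one of these spaces if it holds on a countable intersection of open dense subsets.
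\end{definition}

Both spaces are completely metrizable. By Baire's theorem, a generic property holds on a dense set. Call a probability density $h_0$ a \emph{core} if it is bounded away from zero on some interval $[-b,b]$ and vanishes elsewhere.

\begin{lemma}\label{lem:baire}
Let $U$ be a weakly open set of distributions. Suppose that for every core $h_0$, every $q$ and every $\eps>0$, the set $U$ contains a distribution $(1-\pi(\mathbb R))h_0+\pi$, where $\pi\ge0$ is finitely supported outside $[-q-1,q+1]$ and $\int(1+|x|)^q\,d\pi<\eps$. Then $U\cap\mathcal D$ is open and dense in $\mathcal D$. If the hypothesis holds for even cores with symmetric $\pi$, then $U\cap\mathcal D_s$ is open and dense in $\mathcal D_s$.
\end{lemma}

\begin{proof}
Convergence in $\mathcal D$ implies weak convergence, which gives openness. Given $h$ and $q$, the core proportional to $(h+\eps')1_{[-b,b]}$ is arbitrarily close to $h$ in $\|\cdot\|_q$ when $b$ is large and then $\eps'$ is small. Take the distribution in the hypothesis with $\eps$ small, and convolve it with a sufficiently narrow smooth even density of compact support. The result lies in $U\cap\mathcal D$ and is still close to $h$. Each step preserves symmetry.
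\end{proof}

\section{Convergence}

\begin{theorem}\label{thm:pop}
Let $\mu$ have a generic density in $\mathcal D$. Then for every $c\in\mathbb R$,
\begin{enumerate}
\item $\mu^{(t)}$ converges weakly to the point mass at $c$ along some sequence $t\to\infty$;
\item $\hat\theta_n\to c$ in probability along some sequence $n\to\infty$.
\end{enumerate}
\end{theorem}

The proof has four parts.
\begin{itemize}
\item Widely separated atoms with masses $u_i$ and positions $y_i$ nearly conserve $\sum u_i^2y_i$ (Lemma \ref{lem:balance}). A mass $w$ divided into $K$ separated pieces therefore offers resistance $w^2/K$ instead of $w^2$, and a lighter cluster can pull it.
\item A long row of very light atoms, which we call a rope, transmits the pull. A fixed point argument places the atoms so that all gaps close at the same time (Lemma \ref{lem:tune}).
\item The pieces join the cluster that pulled them, and the enlarged cluster pulls a heavier load. After finitely many stages, a mass $R^{-1/4}$ has been carried to distance $R$ (Lemma \ref{lem:transport}).
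\item When this mass finally returns, it displaces the center by about $R^{1/2}$.
\end{itemize}

Throughout, $R\to\infty$, $\lambda=\log R$ and $D=5R$. All measures have mass at most one and lie in an interval of length $D$. All assertions are for sufficiently large $R$. Error terms are uniform in time and in the initial gaps chosen below.

A \emph{particle} is a trajectory of the process. An \emph{atom} is a labelled particle with positive mass; two atoms may coincide. A \emph{group} is a set of consecutive particles, and it is \emph{tight} if its diameter is at most $2^{-R^3}$. A pair $(\ell,m)$ depending on $R$ is \emph{admissible} if $\log R+\log(1/m)=o(\ell^2)$.

\begin{lemma}\label{lem:groups}
Let $(\ell,m)$ be admissible.
\begin{enumerate}
\item A gap of length at least $r$ between consecutive atoms of mass at least $m$ shrinks by at most $2Df(r)/m$ in one step.
\item Let a group have mass at least $m$ and diameter at most $1/2$. Suppose that the other mass within distance $\ell$ of it is $o(m)$. Then $M'\le1/2$ on its convex hull.
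\item Suppose that the measure consists of tight groups of mass at least $m$, that two neighbors are within distance $\ell$, and that all other gaps between groups exceed $5\ell$. After $\lceil e^{\ell^2}\rceil$ steps the two form one tight group, within distance $1$ of their initial hull. The other groups are tight and have moved by at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At either end of the gap, the other side has weight at most $f(r)/m$. Apply (F3).

(ii) On the hull, $\rho\ge m/2$. Since $r^2f(r)\le1$,
\[
M'(x)\le\int(y-x)^2p_x(dy)\le\tfrac14+\tfrac2m\bigl(\ell^2f(\ell)+o(m)\bigr)\le\tfrac12 .
\]

(iii) Regard the two neighbors as one group. As long as each group is within distance $1$ of its initial hull, the other groups have weight at most $f(5\ell-2)/(mf(\ell+3))\le e^{-11\ell^2}$ at each of its particles. By (F2) and (F3) this persists for the whole period. The diameter $d$ of the pair becomes at most $(1-f(\ell+3))d+2De^{-11\ell^2}$ in each step, so it is below $1/2$ after half the period. Now apply (ii).
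\end{proof}

\begin{definition}
Atoms $y_1(t)\le\cdots\le y_N(t)$ with masses $u_i$ form an \emph{approximate process with error $\eps$} on a time interval if
\[
y_i(t+1)=y_i(t)+v_i(t)+e_i(t),\qquad \sum_t\max_i|e_i(t)|\le\eps ,
\]
where $v_i=M(y_i)-y_i$ is computed from these atoms alone.
\end{definition}

Suppose that a tight group satisfies Lemma \ref{lem:groups}(ii) throughout an interval. We may then replace it by one of its particles, carrying its whole mass. If its diameter is $\omega$, this changes $M$ by $O(D^2\omega)$. Since $\omega$ halves at each step, the total added error is less than $e^{-R^2}$. We make this replacement without further comment.

In the next two lemmas $(\ell,m)$ is admissible and all $u_i\ge m$, so that $N\le1/m$. We write $f_{ij}=f(y_i-y_j)$, $\rho_i=\sum_ju_jf_{ij}$ and
\[
F_i=u_i\rho_iv_i=\sum_ju_iu_j\varphi(y_j-y_i).
\]

\begin{lemma}\label{lem:balance}
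If $\eps\le1$ and all gaps are at least $\ell$ for $s\le t<s'$, then
\[
\Bigl|\sum_iu_i^2\bigl(y_i(s')-y_i(s)\bigr)\Bigr|\le\eps+e^{-\ell^2/3}.
\]
\end{lemma}

\begin{proof}
Let $S=\sum_{i<j}u_iu_j\varphi(y_j-y_i)\ge0$ and $\beta=f(\ell)/m$. Then
\[
\sum_iF_i=0,\qquad\sum_i|F_i|\le2S,\qquad\sum_i iF_i\le-S .
\]
Since $0\le\rho_i-u_i\le f(\ell)$, we have $|u_i^2v_i-F_i|\le\beta|F_i|$. Hence $\sum_i iu_i^2v_i\le-S+2N\beta S\le-S/2$. Summing over time and using $|\sum_tv_i|\le D+1$ gives $\sum_tS\le2N(D+1)$. Therefore
\[
\sum_t\Bigl|\sum_iu_i^2v_i\Bigr|\le2\beta\sum_tS\le4N\beta(D+1)\le e^{-\ell^2/3}.\qedhere
\]
\end{proof}

Call a gap \emph{short} if it is at most $e^{-2\ell^2}$. Call a step \emph{quiet} if, at its start, every gap is either short or at least $2\ell$.

\begin{lemma}\label{lem:quiet}
Let $\eps\le e^{-2\ell^2}$ and $E=\sum_{i,j}u_iu_jf_{ij}$. Then $E(t')\ge E(t)-2\eps$ for $t\le t'$, and all but at most $e^{9\ell^2}$ steps are quiet.
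\end{lemma}

\begin{proof}
We have $f(r')\ge f(r)\{1+(r^2-r'^2)/2\}$ and
\[
-\sum_{i,j}u_iu_jf_{ij}(y_i-y_j)(v_i-v_j)=\sum_{i,j}u_iu_jf_{ij}(v_i^2+v_j^2).
\]
Together with $|f'|\le1$, these give
\begin{align*}
E(t+1)-E(t)&\ge\tfrac12\sum_{i,j}u_iu_jf_{ij}(v_i+v_j)^2-2\max_i|e_i|\\
&\ge2m^2\max_iv_i^2-2\max_i|e_i| .
\end{align*}
This proves the first assertion. Since $0\le E\le1$, it also shows that $\max_i|v_i|\le e^{-4\ell^2}$ at all but $e^{9\ell^2}$ steps. At such a step the gap $g=y_{i+1}-y_i$ satisfies
\[
m^2\varphi(g)\le F_1+\cdots+F_i\le e^{-4\ell^2}.
\]
But $\varphi\ge e^{-2\ell^2}/2$ on $[e^{-2\ell^2},2\ell]$, so the step is quiet.
\end{proof}

We now describe the construction. Fix a core $h_0$ and an integer $q\ge1$. Put
\[
\delta=\frac1{40q},\quad k=40q^2,\quad G=R^\delta,\quad K=\lceil R^{3\delta}\rceil,\quad w_j=R^{-1/4-(k-j)\delta}.
\]
Set $T_0=0$, and for $1\le j\le k+1$ put
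\[
m_j=e^{-\lambda^{4j}},\quad\ell_j^2=\lambda^{4j+1},\quad L_j^2=\lambda^{4j+2},\quad T_j=\lceil e^{\lambda^{4j+3}}\rceil,\quad N_j=\lceil R/L_j\rceil .
\]
For $1\le j\le k$, the \emph{load} $P_j$ consists of $K$ atoms of mass $w_j/K$, and \emph{rope} $j$ consists of $N_j$ atoms of mass $m_j$. The \emph{seed} is one atom of mass $w_0$. Beginning at position $G$, place from left to right
\[
P_k,\ \text{rope }k,\ P_{k-1},\ \text{rope }k-1,\ \ldots,\ P_1,\ \text{rope }1,\ \text{seed}.
\]
Let $W_0$ be the seed, and let $W_j$ be the group extending from $P_j$ to the seed. For $j\ge1$, every atom of $W_j$ has mass at least $m_j$.

The \emph{links of stage $j$} are the $K+N_j$ gaps from the first atom of $P_j$ to the first atom of $W_{j-1}$. Their initial lengths are parameters. Each of the $K-1$ links inside $P_j$ ranges over $[0,G]$. The other $N_j+1$ links, called \emph{rope links}, range over a simplex: they are nonnegative, with sum $G$ if $j\ge2$ and sum $R$ if $j=1$. Thus all loads start at positions $O(R^{4\delta})$, and the seed starts at $R+o(R)$.

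Section 4 needs a \emph{symmetric version}, which we treat at the same time. In that version $h_0$ is even. We add an \emph{anchor} of mass $m_a=m_{k+1}$ at distance $5R/4$ to the right of the seed. We also add a \emph{probe} of mass $m_*=e^{-0.22R^2}$, whose relative position between the seed and the anchor is one more parameter in $[0,1]$. Finally, we add the mirror images of all atoms.

In either version, let $\pi$ be the measure formed by the atoms, and let $\nu_R=(1-\pi(\mathbb R))h_0+\pi$. The loads contribute $O(R^{-1/4+4\delta q})$ to the $q$th moment of $\pi$, and the seed contributes $O(R^{-1/4})$. All other masses are smaller than any power of $R$. Hence
\begin{equation}\label{eq:moment}
\int(1+|x|)^q\,d\pi\to0 .
\end{equation}

\begin{lemma}\label{lem:sep}
The following hold for every choice of the parameters.
\begin{enumerate}
\item Up to time $T_k+1$, each of the core, $W_k$ and the anchor stays within $o(1)$ of the hull it had at any earlier time. The core is tight at time $T_k$.
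\item Up to time $T_j$, $1\le j\le k$, the group $W_j$ is an approximate process with error $m_{j+1}^{1/2}$, and the other mass within distance $G/2$ of it is $o(m_j)$. If $j<k$, the last atom of $P_{j+1}$ moves right by at most $1$ during this time.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As long as these groups are within distance $1$ of their initial hulls, the mass outside any one of them has weight at most $e^{-G^2/9}$ at its particles. Since $DT_ke^{-G^2/9}\to0$, the first assertion follows by induction from (F2) and (F3). The same facts bring the diameter of the core below $1/2$ in a bounded number of steps. Lemma \ref{lem:groups}(ii) then applies.

(ii) The estimate just made covers $j=k$. Let $j<k$, and suppose that $P_{j+1}$ and $W_j$ are still more than $G/2$ apart. At an atom of $W_j$, the mass outside $W_j$ has weight at most $Rm_{j+1}/m_j$. The same bound holds at the last atom of $P_{j+1}$ for the mass that follows it. Since $DT_jRm_{j+1}/m_j\le m_{j+1}^{1/2}$, induction and (F3) finish the proof.
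\end{proof}

For a link $i$ of stage $j$, with length $g_i(t)$, define
\[
\Phi_i=\max_{0\le t\le T_j}2^t\min\{g_i(t),1\}.
\]
This is a continuous function of the parameters. One may think of $\log_2\Phi_i$ as the time at which the link closes.

\begin{lemma}\label{lem:tune}
The parameters can be chosen so that, for each $j$, all links of stage $j$ have the same positive value of $\Phi_i$. In the symmetric version we can also require the probe to be midway between the seed and the anchor at time $T_k+1$.
\end{lemma}

\begin{proof}
The parameter set $\mathcal K$ is a product of intervals and simplices. Define a continuous vector field $V$ on it as follows. For a rope link, $V_i=\Phi_i$. For a link inside $P_j$, $V_i=\Phi_i-\Phi^{(j)}$, where $\Phi^{(j)}$ is the minimum of $\Phi$ over the rope links of stage $j$. For the probe, the component is its position minus the midpoint of the seed and the anchor, at time $T_k+1$.

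By Brouwer's theorem, the map sending $a$ to the nearest point of $\mathcal K$ to $a-V(a)$ has a fixed point. There $\langle V(a),a'-a\rangle\ge0$ for all $a'\in\mathcal K$.

On a simplex, this says that every link of positive initial length has the minimal value $\Phi^{(j)}$. Coinciding atoms never separate, so $\Phi_i=0$ exactly when $g_i(0)=0$. Some rope link is positive. Hence all are, and their values are equal.

On an interval, the inequality forces the component of $V$ to vanish, provided that it is nonpositive at the left endpoint and nonnegative at the right endpoint. For the probe this holds because it then coincides with the seed or the anchor. For a link inside $P_j$, we have $\Phi_i=0$ if $g_i(0)=0$. If $g_i(0)=G$, Lemma \ref{lem:groups}(i) gives $\Phi_i=2^{T_j}$, the largest possible value.
\end{proof}

From now on the parameters are those of Lemma \ref{lem:tune}.

\begin{lemma}\label{lem:transport}
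For $0\le j\le k$, at time $T_j$ the group $W_j$ is tight and lies at $R+o(R)$.
\end{lemma}

\begin{proof}
This is clear for $j=0$. Assume it for $j-1$. Write $t_0=T_{j-1}$, and let $2^{t^*}$ be the common value of $\Phi_i$ at stage $j$. Below, ``link'' means a link of this stage; there are at most $R$ of them. By the definition of $\Phi_i$,
\begin{equation}\label{eq:closed}
g_i(t)\le2^{t^*-t}<1\qquad\text{for every link and }t^*<t\le T_j .
\end{equation}

Let $\ell$ be either $\ell_j$ or $2L_j$, and put $B=e^{9\ell^2}$ and $H=\lceil e^{10\ell^2}\rceil$. The pair $(\ell,m_j)$ is admissible, and Lemma \ref{lem:quiet} applies to $W_j$ on $[0,T_j]$. For any gap $g$ of $W_j$, let $\psi=\min\{g,1\}$. By (F1), any step multiplies $\psi$ by at most $D^2$. In a quiet step, Lemma \ref{lem:groups}(ii) applies to each maximal run of short gaps. Thus a quiet step does not increase $\psi$, and it at least halves $\psi$ if the gap is short.

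\medskip
\noindent\emph{Claim.} Let $t_0\le s\le T_j/2$. If at time $s$ the group $W_{j-1}$ is tight and some link is at most $\ell$, then $t^*\le s+H$.

\medskip
To prove this, let $E_0$ be the squared mass of $W_{j-1}$ plus the sum of the squared masses of the other atoms of $W_j$. The energy of $W_j$ satisfies
\[
E(s)\ge E_0-2^{-R^3}+2m_j^2f(\ell).
\]
Whenever all links are at least $2\ell$, we have $E\le E_0+e^{-2\ell^2}$. By Lemma \ref{lem:quiet}, this cannot occur in $[s,T_j]$. So every quiet step in that interval has a short link. Some fixed link $i$ is therefore short in at least $(H-B)/R$ quiet steps of $[s,s+H)$.

Suppose that $t^*>s+H$. The maximum defining $\Phi_i$ is attained at some $t\ge t^*$. By (\ref{eq:closed}), link $i$ is also short in every quiet step strictly between $t^*$ and $t$. Hence
\[
2^{t^*-t}=\psi_i(t)\le D^{2B}\,2^{-(H-B)/R}\,2^{-(t-t^*-1-B)} .
\]
This is impossible, because $H/(RB\log D)\to\infty$. The claim is proved.

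\medskip
At time $t_0$ the rope links have sum $R+o(R)$, by the induction hypothesis and Lemma \ref{lem:sep}(ii). So one of them is at most $2L_j$ and one is at least $L_j/2$. Apply the claim with $\ell=2L_j$ to the first. By Lemma \ref{lem:groups}(i), the second remains larger than $1$ for $\lceil e^{L_j^2/9}\rceil$ steps. We obtain
\begin{equation}\label{eq:tstar}
t_0+e^{L_j^2/9}\le t^*\le T_j/4 .
\end{equation}

Now take $\ell=\ell_j$, and let $s$ be the first time from $t_0$ on at which some link is at most $\ell$. By (\ref{eq:closed}), $s\le t^*+1$. Until time $s$, the diameter of $W_{j-1}$ halves at every step. The claim therefore gives $t^*\le s+H$, which has two consequences. First, $s-t_0\ge e^{L_j^2/10}$, by (\ref{eq:tstar}). Second, no link exceeds $5\ell$ at time $s$. Indeed, such a link would remain larger than $1$ for $e^{12\ell^2}$ steps, contrary to (\ref{eq:closed}). Thus at time $s$ the diameter of $W_j$ is at most
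\[
5\ell_j(K+N_j)+1=o(R).
\]

Apply Lemma \ref{lem:balance} on $[t_0,s]$, with $W_{j-1}$ as one atom. Its displacement is at most
\[
w_{j-1}^{-2}\Bigl\{D\bigl(w_j^2/K+N_jm_j^2\bigr)+2m_{j+1}^{1/2}+e^{-\ell^2/3}\Bigr\}=O(R^{1-\delta}).
\]
So all of $W_j$ lies at $R+o(R)$ at time $s$. By (F2) and Lemma \ref{lem:sep}(ii), it stays there until time $T_j$.

At time $T_j$, each link is at most $2^{-T_j/2}$, by (\ref{eq:closed}) and (\ref{eq:tstar}). Each gap inside $W_{j-1}$ has $\psi\le2^{-(s-t_0)}D^{2B}\le2^{-(s-t_0)/2}$. Hence $W_j$ is tight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
Use the one-sided version of $\nu_R$. At time $T_k$ there are two tight groups: a mass $u\sim R^{-1/4}$ at $R+o(R)$, and a mass $1-u$ at $O(1)$. Apply Lemma \ref{lem:balance} until they are within distance $\ell_1$, and then (F2). This gives
\[
\theta(\nu_R)=\frac{u^2(R+o(R))}{(1-u)^2+u^2}+O(\ell_1)\sim R^{1/2}.
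\]
The function $a\mapsto\theta((1-a)h_0+a\nu_R)$ is continuous on $[0,1]$. For large $R$ it therefore takes any prescribed value $c\ge\theta(h_0)$. Values below $\theta(h_0)$ are obtained by reflection.

For an open interval $I$ with rational endpoints and an integer $J\ge1$, let $U_{I,J}$ be the set of $\mu$ for which there exist $t,n\ge J$ with
\[
\mu^{(t)}(I)>1-1/J\qquad\text{and}\qquad P_\mu(\hat\theta_n\in I)>1-1/J .
\]
This set is weakly open, by (F4) and the continuity of $\hat\theta_n$. It contains every compactly supported $\mu$ with $\theta(\mu)\in I$. By the preceding paragraph and (\ref{eq:moment}), Lemma \ref{lem:baire} applies. Every density in all the sets $U_{I,J}$ satisfies (i) and (ii).
\end{proof}

A sample process never leaves the convex hull of the sample. Theorem \ref{thm:pop}(i) therefore gives the following.

\begin{corollary}
For a generic density in $\mathcal D$, and for every finite sample, the Wasserstein distance between the sample process and the population process is unbounded in time.
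\end{corollary}

\section{Consistency}

For an even density the population process remains symmetric, so its center cannot move. We now show that sampling error breaks this symmetry.

\begin{theorem}\label{thm:incons}
Let $x_1,x_2,\ldots$ be i.i.d. from a generic density in $\mathcal D_s$. Then for every $C>0$,
\[
\limsup_{n\to\infty}P(\hat\theta_n>C)=\limsup_{n\to\infty}P(\hat\theta_n<-C)\ge\tfrac14 .
\]
Moreover, almost surely,
\[
\limsup_{n\to\infty}\hat\theta_n=+\infty,\qquad\liminf_{n\to\infty}\hat\theta_n=-\infty .
\]
\end{theorem}

We use the symmetric version of $\nu_R$, and argue as follows.
\begin{itemize}
\item Each probe follows an unstable trajectory, along which errors grow faster than anywhere else (Lemma \ref{lem:probe}).
\item For a suitable $n$, the sample carries out both transports correctly. With probability about $1/4$, the right probe then falls inward and the left probe falls outward (Lemma \ref{lem:sample}).
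\item The left cluster is now slightly lighter than the right one. It returns first, and this order of arrival shifts the limit by at least $R^{1/4}$ (Lemma \ref{lem:race}).
\end{itemize}

Write $T=T_k$ and $z_0=13R/8$. Let $z(t)$ be the position of the right probe in the population process, and let $M_t$ be the updating map of that process. By Lemmas \ref{lem:sep}(i) and \ref{lem:transport}, up to time $T+1$ the seed lies at $R+o(R)$ and the anchor at $9R/4+o(R)$.

\begin{lemma}\label{lem:probe}
\begin{enumerate}
\item Suppose that the seed and the anchor have these positions, and that the masses are within a factor $2$ of their population values. At every point between the seed and the anchor, the probes have weight at most $e^{-0.02R^2}$. If the right probe is at most $z_0-R/100$, its next position exceeds the present position of the seed by at most $o(1)$. If it is at least $z_0+R/100$, its next position is within $o(1)$ of the anchor.
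\item We have $|z(t)-z_0|<R/100$ for $t\le T+1$, and $M_t'(z(t))\ge R^2/3$ for $t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) One of the seed and the anchor is within $5R/8+o(R)$ of the point, and $0.22-(5/8)^2/2>0.02$. This bounds the weight of the probes. Now let the probe be at least $R/100$ from $z_0$. The mass at or beyond the farther of the seed and the anchor then has weight at most $e^{-0.012R^2}$ at the probe. Apply (F3).

(ii) By (i), a probe that leaves $(z_0-R/100,z_0+R/100)$ cannot return by time $T+1$. Lemma \ref{lem:tune} thus gives the first assertion. Apart from the probe itself, all mass at time $t$ is at distance at least $0.6R$ from the weighted mean $z(t+1)$. The second assertion follows from (F1).
\end{proof}

\begin{lemma}\label{lem:sample}
There are sample sizes $n=n(R)\to\infty$ such that, with probability at least $1/4-o(1)$, the process of a sample from $\nu_R$ reaches the following state. It consists of five tight groups. The outer two have masses $\sim m_a$ and lie at $\pm9R/4+o(R)$. The inner three have masses $u_-,u_0,u_+$ and positions $x_0-g_-,\ x_0,\ x_0+g_+$, where
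\begin{equation}\label{eq:state}
\begin{gathered}
u_\pm\sim R^{-1/4},\qquad u_+-u_-\sim m_*,\qquad x_0=o(1),\\
g_\pm=R+o(R),\qquad-e^{-0.3R^2}\le g_+-g_-\le e^{-R}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $n$.} Vary the evaluation point at rate $\dot x$, the positions at rates $\dot y$, and the logarithms of the masses at rates $\zeta(y)$. The resulting derivative of $M(x)$ is
\begin{equation}\label{eq:var}
M'(x)\dot x+\int\Bigl[\bigl\{1+(x-y)(y-M(x))\bigr\}\dot y+(y-M(x))\zeta(y)\Bigr]p_x(dy).
\end{equation}
In the population process, let $\kappa_t$, $\alpha_t$ and $\beta_t$ be the derivatives of the update $z(t+1)$ with respect to $z(t)$, the log mass of the right anchor, and the log mass of the right probe. Let $p_a$ and $p_*$ be the weights of these two atoms at $z(t)$. Then $\kappa_t=M_t'(z(t))+p_*$, and
\[
R^2/3\le\kappa_t\le D^2,\qquad0\le\alpha_t\le D,\qquad|\beta_t|\le D .
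\]
Directly from (\ref{eq:var}), $\alpha_t\ge0.6Rp_a$. Since $z(t+1)$ is the weighted mean, also $\alpha_t\ge0.6R(1-p_a-p_*)-Dp_*$. Adding the two bounds gives $\alpha_t\ge R/4$. Put
\[
\Pi_t=\prod_{r<t}\kappa_r,\qquad A=\sum_{r<T}\frac{\alpha_r}{\Pi_{r+1}}\ge\frac1{100R},\qquad B=\sum_{r<T}\frac{\beta_r}{\Pi_{r+1}},
\]
and define
\[
n=\Bigl\lceil\frac{\Pi_T^2}{R}\Bigl(\frac{A^2}{m_a}+\frac{B^2}{m_*}\Bigr)\Bigr\rceil,\qquad
\sigma=n^{-1/2},\qquad
\gamma=\sigma\Bigl(\frac{A^2}{m_a}+\frac{B^2}{m_*}\Bigr)^{1/2}.
\]
Then
\begin{equation}\label{eq:sizes}
(1-1/n)R^{1/2}\le\Pi_T\gamma\le R^{1/2},\qquad\sigma/m_k\le\gamma/R^2,\qquad\sigma\le(3/R^2)^T .
\end{equation}

\emph{Step 2: the sampling errors.} Match each atom of $\nu_R$ with the sample points at its position. Match the core with the sample points in it through their quantile functions. For each atom and for the core, let $\zeta$ be the logarithm of the ratio of sample mass to population mass. With probability $1-o(1)$, the following hold:
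\begin{itemize}
\item $|\zeta|\le\sigma e^{0.12R^2}$ for the probes and anchors;
\item $|\zeta|\le\sigma/m_k$ for the core and for the $O(R)$ other atoms;
\item matched particles of the core start within $\sigma/m_k$ of each other.
\end{itemize}
The first two follow from Chebyshev's inequality. The third follows from the Dvoretzky--Kiefer--Wolfowitz inequality, since $h_0$ is bounded below on its support.

Write $\zeta^a_\pm$ and $\zeta^*_\pm$ for the errors of the anchors and probes, with $+$ for the right side, and put
\[
Y_\pm(t)=\sum_{r<t}\frac{\alpha_r\zeta^a_\pm+\beta_r\zeta^*_\pm}{\Pi_{r+1}},\qquad\xi_\pm=Y_\pm(T)/\gamma .
\]
The four masses tend to zero and their expected counts tend to infinity. By the multinomial central limit theorem, $(\xi_+,\xi_-)$ converges in law to two independent standard Normals. We work on the event, of probability $1-o(1)$, that the three bounds above hold and $|\xi_\pm|\le\lambda$. On this event,
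\begin{equation}\label{eq:Y}
|Y_\pm(t)|\le\gamma e^{0.12R^2}\quad(t\le T),\qquad|Y_\pm(t)|\le2\lambda\gamma\quad(T/2\le t\le T).
\end{equation}

\emph{Step 3: the growth of the errors.} Let $\eta_\pm(t)$ be the outward displacements of the sample probes from the population probes, and let $\eta_t=\max|\eta_\pm(t)|$. Let $a_t$ be $\sigma/m_k$ plus the largest distance between any other matched particles. Thus $\eta_0=0$ and $a_0\le2\sigma/m_k$. If $t<T$ and $a_t,\eta_t\le1$, we claim that
\begin{align}
a_{t+1}&\le Ra_t+e^{-R^2/3}\eta_t,\label{eq:a}\\
\eta_\pm(t+1)&=\kappa_t\eta_\pm(t)+\alpha_t\zeta^a_\pm+\beta_t\zeta^*_\pm
+O\bigl(R^3\eta_t^2+R^2a_t+e^{-R^2/3}\eta_t\bigr).\label{eq:eta}
\end{align}

For (\ref{eq:a}), interpolate positions and log masses linearly between the two systems, and use (\ref{eq:var}). At a particle other than a probe, $\rho\ge m_a/2$. Jensen's inequality gives
\[
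\int(y-x)^2p_x(dy)\le2\log(1/\rho(x))=o(R).
\]
This bounds the effect of all errors covered by $a_t$. At such a particle the probes have weight at most $e^{-0.39R^2}$. The same bound holds for the weight of an anchor at any other such particle, and for the weight of all other mass at an anchor. So the mass errors of the probes and anchors contribute $O(De^{-0.27R^2}\sigma)$, and the positions of the probes contribute at most $e^{-R^2/3}\eta_t$.

For (\ref{eq:eta}), first vary the position of the probe, its log mass, and the log mass of its anchor. The second derivatives in these variables are $O(R^3)$, and $R^3\sigma^2e^{0.24R^2}\le\sigma$. Then vary everything else, using (\ref{eq:var}). The integrand there has coefficients $O(R^2)$, and the opposite probe and anchor have weight at most $e^{-R^2}$. This proves both formulas.

We now show by induction that, for $t\le T$,
\begin{equation}\label{eq:ind}
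|\eta_\pm(t)/\Pi_t-Y_\pm(t)|\le\gamma R^{-1/4},\qquad a_t\le e^{-R^2/3}.
\end{equation}
Assume this at all times $r<t$. Let $C_r=2e^{0.12R^2}$ for $r<T/2$, and $C_r=3\lambda$ otherwise. By (\ref{eq:sizes}) and (\ref{eq:Y}),
\[
\eta_r/\Pi_r\le C_r\gamma,\qquad\eta_r\le C_rR^{1/2}(3/R^2)^{T-r}\le1 .
\]
Iterating (\ref{eq:a}) gives
\[
a_t\le2R^t\sigma/m_k+e^{-R^2/3}\sum_{r<t}R^{t-1-r}\eta_r\le e^{-R^2/3}.
\]
Dividing (\ref{eq:a}) by $\Pi_{t+1}$ and summing gives
\[
\sum_{r<t}a_r/\Pi_r\le4\sigma/m_k+e^{-R^2/3}\sum_{r<t}C_r\gamma\le\gamma/R .
\]
We also have $\sum_{r<t}R^3\eta_r^2/\Pi_{r+1}=O(\lambda^2R^{-1/2}\gamma)$. Dividing (\ref{eq:eta}) by $\Pi_{t+1}$ and summing now completes the induction.

\emph{Step 4: the probes fall.} By (\ref{eq:ind}), $\eta_\pm(T)=R^{1/2}(\xi_\pm+o(1))$. So with probability $1/4-o(1)$,
\[
\eta_+(T)\le-1,\qquad\eta_-(T)\ge1,\qquad\eta_T=o(R).
\]
Work on this event. By (F1) and Lemma \ref{lem:probe}(ii), $M_T'(x)\ge\frac13R^2e^{-D|x-z(T)|}$. Hence
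\[
|M_T(z(T)\pm1)-z(T+1)|\ge R/16 .
\]
Between the seed and the anchor, the sample map at time $T$ differs from $M_T$ by $o(1)$. To see this, delete the probes and use (\ref{eq:var}) and (\ref{eq:ind}). So at time $T+1$ the right sample probe is below $z_0-R/20$ and, by reflection, the left one is below $-z_0-R/20$.

By Lemma \ref{lem:probe}(i), one step later the right probe is within $o(1)$ of $W_k$, and the left probe is within $o(1)$ of the left anchor. After $\lceil R^3\rceil$ further steps the five resulting groups are tight, by Lemma \ref{lem:groups}(ii).

It remains to bound the movements after time $T$. In each step, the mass outside the core has weight at most $e^{-0.39R^2}$ at the core. The same holds for the mirror image of $W_k$. It holds for $W_k$ itself apart from the right probe, which lies to its right and has weight at most $e^{-0.21R^2}$. That probe can only move $W_k$ outward. At time $T$ the population was symmetric, with the core and $W_k$ tight, and $a_T\le e^{-R^2/3}$. By (F3), we obtain the stated positions. The stated masses follow because $\sigma e^{0.12R^2}=o(m_*)$.
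\end{proof}

\begin{lemma}\label{lem:race}
From the state in Lemma \ref{lem:sample}, the process converges to a point below $-R^{1/4}$.
\end{lemma}

\begin{proof}
Take $\ell=\ell_{k+1}$, so that $(\ell,m_a/2)$ is admissible, and treat the tight groups as atoms. The outer groups are $5R/4+o(R)$ from the inner ones. For $e^{0.7R^2}$ steps, their interaction with the inner groups changes any position by at most $e^{-0.77R^2}$ per step.

Write $u=u_-$, $d=g_+-g_-$ and $\varphi_\pm=\varphi(g_\pm)$, and let $\Delta$ denote the change in one step. While both gaps are at least $\ell$, the updating rule gives
\begin{equation}\label{eq:three}
\begin{split}
\Delta g_\pm={}&-\Bigl(\frac{u_0}{u_\pm}+\frac{u_\pm}{u_0}\Bigr)\varphi_\pm+\frac{u_\mp}{u_0}\varphi_\mp\\
&+O\bigl(R^2f(\min g_\pm)\max\varphi_\pm+e^{-0.77R^2}\bigr).
\end{split}
\end{equation}
Suppose that $0.7R\le g_\pm\le R+o(R)$ and $d\ge-R^{-2}$. Then the error in (\ref{eq:three}) is $o(m_*\varphi_-)$, and $\Delta g_-\sim-\varphi_-/u$. The main term of $\Delta d$ is $c_-\varphi_--c_+\varphi_+$, where $c_\pm=u_0/u_\pm+2u_\pm/u_0$. Since $c_+\sim1/u$ and $c_--c_+\sim m_*/u^2$,
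\begin{equation}\label{eq:d}
\Delta d\ge|\Delta g_-|\,\bigl\{(1+o(1))(1-\varphi_+/\varphi_-)+m_*\bigr\}.
\end{equation}

We follow $d$ through three ranges. While $|d|\le R^{-2}$, we have $1-\varphi_+/\varphi_-=(1+o(1))g_-d$. Put $y=d+m_*/R^2$, which is initially at least $m_*/(2R^2)$. By (\ref{eq:d}), $y$ stays positive and
\[
\Delta y\ge(1-o(1))\,y\,g_-|\Delta g_-| .
\]
So $\log y$ increases by at least $1-o(1)$ times the decrease of $g_-^2/2$. Therefore $d$ exceeds $R^{-2}$ before $g_-^2/2$ has fallen by $0.23R^2$. At that moment $g_-\ge0.73R$.

While $R^{-2}\le d\le1$, we have $\varphi_+/\varphi_-\le e^{-d}$, and so $\Delta d\ge d|\Delta g_-|/3$. Thus $d$ exceeds $1$ after $g_-$ has fallen by a further $O(\log R)$.

From then on $\varphi_+\le e^{-R/2}\varphi_-$. By (\ref{eq:three}), $g_+$ increases and $g_-$ decreases until $g_-<\ell$. Let $g\ge0.7R$ be the value of $g_+$ at that time. In all three ranges $g_-$ falls by at least $e^{-0.51R^2}$ per step, so at most $e^{0.52R^2}$ steps have elapsed.

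For the three inner groups, the quantity in Lemma \ref{lem:balance} was initially $o(1)$, by (\ref{eq:state}). The middle group is therefore now at
\[
x_0'=-\frac{u^2g}{u_0^2+2u^2}+O(\ell).
\]
In particular $g\le R+o(R)$. By Lemma \ref{lem:groups}(iii), the left and middle groups merge at $x_0'+O(\ell)$. The merged group and the right group then come within distance $\ell$ in at most $e^{0.52R^2}$ steps. By Lemmas \ref{lem:balance} and \ref{lem:groups}(iii), they merge at
\[
x_0'+\frac{u^2g}{(u_0+u)^2+u^2}+O(\ell)=-(2+o(1))u^3g+O(\ell)\le-1.3R^{1/4}.
\]

Three groups remain, and the outer two have masses $\sim m_a$. By Lemma \ref{lem:balance}, the central group moves by $o(1)$ until one gap is below $\ell$. If the other gap is then at most $5\ell$, (F2) locates the limit to within $O(\ell)$. Otherwise apply Lemma \ref{lem:groups}(iii), Lemma \ref{lem:balance} once more, and (F2). In both cases the limit is at most $-1.3R^{1/4}+O(\ell)$.
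\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:incons}]
For $J\ge1$, let $U_J$ be the set of $\mu$ for which
\[
P_\mu(\hat\theta_n<-J)>1/4-1/J\qquad\text{for some }n\ge J .
\]
It is weakly open. By Lemmas \ref{lem:sample} and \ref{lem:race}, it contains the symmetric $\nu_R$ for all large $R$. By (\ref{eq:moment}) and Lemma \ref{lem:baire}, a generic density in $\mathcal D_s$ belongs to every $U_J$. Together with symmetry, this gives the first assertion.

By Fatou's lemma, the event $\{\liminf_n\hat\theta_n=-\infty\}$ then has probability at least $1/4$. It is unchanged by permutations of finitely many observations, so it has probability one by the Hewitt--Savage zero-one law. The upper limit follows by symmetry.
\end{proof}

\begin{remark}
Sufficiently light tails restore consistency. Suppose that $\int e^{ay^2}d\mu\le2$ with $a\ge64$. Then $\rho(x)\ge\frac12e^{-x^2-1}$, and Jensen's inequality gives $\int y^2p_x(dy)\le(x^2+3)/a$. Use this to bound $M'$ on $[-1,1]$ and $|M|$ everywhere. We get $|M(x)-M(0)|\le|x|/2$ and $|M(0)|\le\sqrt{3/a}$. So the next distribution, centered at $M(0)$, satisfies the same condition with $4a$. The process thus converges to a point, uniformly over this class, and the limit is weakly continuous. By the strong law, $\hat\theta_n$ converges almost surely to the population limit whenever $\int e^{64y^2}d\mu<2$. After rescaling, this covers every sub-Gaussian distribution at all sufficiently large bandwidths.
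\end{remark}

\begin{remark}
The failure is due to blurring. The nonblurring process seeks modes of $n^{-1}\sum_if(x-x_i)$. This function converges uniformly, almost surely, to a positive function that vanishes at infinity. Its highest mode is therefore almost surely bounded in $n$, for every distribution.
\end{remark}

\section{Discussion and Conclusion}

The Gaussian blurring mean-shift converges on every finite sample, and it has a population limit at every fixed iteration. We have shown that these two limits cannot be combined under any moment condition. Generically, the population process has no limit, and in the symmetric case the estimator is unbounded while the sample mean is consistent and asymptotically Normal. Distributions supported on a line give the same counterexamples in $\mathbb R^p$.

Our theorems concern the exact limit of (\ref{eq:bms}), which is the estimator studied by Chen (2015). The sample sizes and running times in the proofs are far beyond the reach of simulation. The results thus do not contradict the good performance reported for the algorithm stopped at machine precision. They do show that a consistency theory under moment conditions must make the stopping rule part of the estimator.

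Genericity says nothing about a particular density, and we do not know whether $\hat\theta_n$ is consistent for Student's $t$. We also do not know the exact tail condition, between finite moments and sub-Gaussian decay, at which consistency begins to hold.

\section*{References}
\begin{description}
\item Chen, T.-L. (2015). On the convergence and consistency of the blurring mean-shift process. \emph{Annals of the Institute of Statistical Mathematics}, 67:157--176. arXiv:1305.1040.
\item Chen, T.-L., Fujisawa, H., Huang, S.-Y., and Hwang, C.-R. (2016). On the weak convergence and central limit theorem of blurring and nonblurring processes with application to robust location estimation. \emph{Journal of Multivariate Analysis}, 143:165--184.
\item Cheng, Y. (1995). Mean shift, mode seeking, and clustering. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 17:790--799.
\item Eichenberg, C. (2018). Special solutions to a non-linear coarsening model with local interactions. arXiv:1803.02210.
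\item Fukunaga, K. and Hostetler, L. D. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Transactions on Information Theory}, 21:32--40.
\item Ganguly, S. and Sengupta, A. M. (2026). Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942.
\item Helmers, M., Niethammer, B., and Vel\'azquez, J. J. L. (2016). Mathematical analysis of a coarsening model with local interactions. \emph{Journal of Nonlinear Science}, 26. arXiv:1509.04917.
\item Martinsson, A. (2016). An improved energy argument for the Hegselmann--Krause model. \emph{Journal of Difference Equations and Applications}, 22.
\item Yamasaki, R. and Tanaka, T. (2024). Convergence analysis of blurring mean shift. arXiv:2402.15146.
\end{description}

\end{document}
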